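\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\DeclareMathOperator{\tr}{tr}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\cH}{\mathcal H}
\newcommand{\cM}{\mathcal M}
\newcommand{\cJ}{\mathcal J}
\newcommand{\cT}{\mathcal T}
\newcommand{\cD}{\mathcal D}
\newcommand{\bbI}{\mathbb I}
\newcommand{\bbE}{\mathbb E}
\newcommand{\ls}{{\lambda^\ast}}
\newcommand{\Tc}{T_{\mathrm{cross}}}
\newcommand{\Tl}{T_{\mathrm{leak}}}
\allowdisplaybreaks

\title{One projector certifies trainability under concentration}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A parameterized quantum circuit whose gradients have exponentially small variance is said to have a barren plateau. Xie, Szpankowski and Grama recently gave a condition that rules this out for a state $\rho$ and an observable $\cM$ with no assumed relation to the Lie algebra of the circuit. It requires $\rho^{\otimes2}$ and $\cM^{\otimes2}$ to concentrate on the copies of one irreducible representation. We give a short proof of their theorem and of its extension to states that leak out of these copies. A single projector splits the variance into three terms, and H\"older's inequality bounds two of them. The argument needs no Clebsch--Gordan decomposition and never separates the other irreducible representations from one another. It also gives a stronger conclusion: the estimate is two-sided, and the multiplicities, which can be exponentially large, disappear from the error terms.
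\end{abstract}

\section{Introduction}

Variational quantum algorithms tune the parameters of a circuit using gradients estimated from measurements. If the variance of these gradients decays exponentially with the number $n$ of qubits, exponentially many measurements are needed to resolve them. This is the barren plateau phenomenon~\cite{mcclean}, and it makes lower bounds on the gradient variance a basic tool for deciding which circuits can be trained.

For deep circuits, the variance is governed by the compact group that the gates generate. Fontana et al.~\cite{fontana} computed the gradient variance for observables in the Lie algebra of this group, and Ragone et al.~\cite{ragone} computed the variance of the cost under a similar assumption. More general observables have been treated by decomposing the space of operators under conjugation. This was done for the cost of matchgate circuits by Diaz et al.~\cite{diaz}, for the cost over any compact group by Alc\^antara, Morais and Chaves~\cite{alcantara}, and for the gradient in one irreducible sector by Leipold~\cite{leipold}.

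Xie, Szpankowski and Grama~\cite{xsg} decompose two copies of the Hilbert space instead. Their main theorem \cite[Theorem~2.4 and Corollary~2.1]{xsg} bounds the gradient variance from below by the contribution of one irreducible representation $V_\ls$, less a cross term and a leakage term. Their proof expands the variance over all pairs of intertwiners, and derives a general lower bound in which the intertwiners are restricted to Clebsch--Gordan blocks. It then removes the restrictions, estimates two terms for every irreducible representation, and sums the estimates \cite[Sections~S5.2 and~S5.3.2]{xsg}. Their December 2026 revision keeps this expansion and adds a separate variance formula based on conjugation. We know of no other proof of the theorem.

In this work, we prove the theorem without passing through the general lower bound. We use only the projector $P$ onto the copies of $V_\ls$ and its complement $Q$. These cut the averaged two-copy state $R$ into two positive operators, $PR$ and $QR$, whose trace norms are simply their weights. All other representations are therefore handled together, by one application of H\"older's inequality to $QR$.

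Several ingredients are shared with~\cite{xsg}, and we reprove each of them. They are the standard double-commutator formula for the variance, the cancellation in Eq.~\eqref{eq:cancel}, which appears there for pairs of intertwiners, and the two entrywise estimates in Section~\ref{sec:proof-thm}. Our contribution is the three-term splitting, which makes the rest of their argument unnecessary, and the sharper bounds that follow from it.

Section~\ref{sec:results} fixes the setting and states the results, and Section~\ref{sec:discussion} discusses their scope. The complete proof is in the Methods (Section~\ref{sec:methods}). The Supplementary Materials, on which that proof does not depend, recover the other bounds collected in \cite[Theorem~S1.1]{xsg} and the convergence of deep circuits to designs.

\section{Results}
\label{sec:results}

\subsection{Preliminary}

Let $\Pi$ be a unitary representation of a compact connected Lie group $G$ on a finite-dimensional space $\cH$. Let the anti-Hermitian operators $H_1,\dots,H_k$ span, or merely generate, the Lie algebra of $\Pi(G)$. For a density operator $\rho$ and a Hermitian operator $\cM$, the circuit and its cost are
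\[
 U(\theta)=\prod_{l=1}^L\prod_{q=1}^k e^{\theta_{l,q}H_q},
 \qquad
 C(\theta)=\tr\{\cM\,U(\theta)\rho\,U(\theta)^\dagger\},
\]
with independent angles uniform on $[-\pi,\pi]$. Fix a gate $(\ell,j)$, put $H=H_j$, and factor $U=U_-U_+$ just to the right of this gate. The segments $U_\pm$ are independent, and
\begin{equation}
 \partial C:=\partial_{\theta_{\ell,j}}C=\tr\{N[H,\sigma]\},
 \qquad N:=U_-^\dagger\cM U_-,\qquad \sigma:=U_+\rho\,U_+^\dagger .
 \label{eq:grad}
\end{equation}
We write $\Var$ for the variance of $\partial C$. A barren plateau requires $\Var=O(b^{-n})$ for some $b>1$.

An operator on $\cH^{\otimes2}$ is called \emph{invariant} if it commutes with every $\Pi(g)^{\otimes2}$. The Haar twirl
\[
 \cT_G(X)=\int_G\Pi(g)^{\otimes2}X\,(\Pi(g)^\dagger)^{\otimes2}\,dg
\]
is the Hilbert--Schmidt orthogonal projection onto the invariant operators. A segment $U_\pm$ is a \emph{$2$-design} if $\bbE[U_\pm^{\otimes2}X(U_\pm^\dagger)^{\otimes2}]=\cT_G(X)$ for all $X$. Then $U_\pm^\dagger$ is a $2$-design too, since $\cT_G$ is self-adjoint. Taking $X=Y\otimes\bbI$ shows that the first moments also agree with those of the Haar measure.

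We use two textbook facts. The first is H\"older's inequality for the Schatten norms $\|\cdot\|_p$. The second is Schur's lemma, in the following form. Write $\cH^{\otimes2}=\bigoplus_\lambda m_\lambda V_\lambda$ as an orthogonal sum of irreducible subspaces, with $m_\lambda$ copies of $V_\lambda$. Let $\cJ_{\lambda,ab}$ be an invariant operator that maps copy $a$ isometrically onto copy $b$ and vanishes on the orthogonal complement of copy $a$, with $\cJ_{\lambda,aa}$ the projector onto copy $a$. Then the projector $P_\lambda=\sum_a\cJ_{\lambda,aa}$ commutes with every invariant operator, and
\begin{equation}
 P_\lambda\cT_G(X)=\sum_{a,b=1}^{m_\lambda}\frac{\tr\{\cJ_{\lambda,ab}^\dagger X\}}{\dim V_\lambda}\,\cJ_{\lambda,ab}.
 \label{eq:schur}
\end{equation}

\subsection{The variance split by one projector}

Fix a label $\ls$, and set
\begin{gather*}
 P=P_\ls,\qquad Q=\bbI-P,\qquad \Theta=\cT_G(\cM^{\otimes2}),\qquad R=\cT_G(\rho^{\otimes2}),\\
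 K=H\otimes\bbI,\qquad \cD(Y)=[H\otimes\bbI,[\bbI\otimes H,Y]].
\end{gather*}

\begin{proposition}[Three-term splitting]
\label{prop:split}
If $U_-$ and $U_+$ are $2$-designs, then $\bbE[\partial C]=0$ and
\begin{equation}
 \Var=\tr\{\Theta\,\cD(R)\}
 =\underbrace{\tr\{P\Theta\,\cD(PR)\}}_{I_\ls}
 +\underbrace{2\tr\{Q\Theta\,K\,PR\,K\}}_{\Tc}
 +\underbrace{\tr\{\Theta\,\cD(QR)\}}_{\Tl}.
 \label{eq:split}
\end{equation}
\end{proposition}

Abbreviate $\cJ_{ab}=\cJ_{\ls,ab}$. Substituting Eq.~\eqref{eq:schur} for $P\Theta$ and $PR$ shows that the first term is exactly the isolated contribution defined in~\cite{xsg}:
\[
 I_\ls=\sum_{a,b,c,d=1}^{m_\ls}
 \frac{\tr\{\cJ_{ab}^\dagger\cM^{\otimes2}\}\,\tr\{\cJ_{cd}^\dagger\rho^{\otimes2}\}}{(\dim V_\ls)^2}\,
 \tr\{\cJ_{ab}\,\cD(\cJ_{cd})\}.
\]

\subsection{Trainability criteria}

We measure the parts of the state and of the observable outside the copies of $V_\ls$ by
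\[
 w=\tr\{Q\rho^{\otimes2}\},\qquad \eta=\|Q\cM^{\otimes2}Q\|_\infty .
\]

\begin{theorem}[Lower bound under concentration, with leakage]
\label{thm:main}
Suppose that $U_-$ and $U_+$ are $2$-designs. For any label $\ls$ and any choice of the copies, put $s_c=\|\cJ_{cc}\sqrt{\rho^{\otimes2}}\|_2$ and
\[
 B_\ls=\frac{2}{\dim V_\ls}\sum_{c,d=1}^{m_\ls}s_cs_d\,\bigl|\tr\{Q\Theta\,K\cJ_{cd}K\}\bigr| .
\]
Then
\begin{equation}
 \Var\ge|I_\ls|-B_\ls-4\|H\|_\infty^2\|\cM\|_\infty^2\,w,
 \qquad\text{and}\qquad
 B_\ls\le2m_\ls\|H\|_\infty^2\,\eta .
 \label{eq:main}
\end{equation}
If $\rho^{\otimes2}$ and $\cM^{\otimes2}$ are both supported on $m_\ls V_\ls$, then $B_\ls=0$ and $\Var=I_\ls$. If $|I_\ls|=\Omega(1/\poly(n))$ and the two subtracted terms total at most $|I_\ls|/2$, then $\Var\ge|I_\ls|/2=\Omega(1/\poly(n))$, which excludes a barren plateau.
\end{theorem}

The case $w=0$ is \cite[Theorem~2.4]{xsg}. The general case implies \cite[Corollary~2.1]{xsg}, which has the larger quantity $\sum_{\nu\ne\ls}(4+2m_\nu)\tr\{P_\nu\rho^{\otimes2}\}$ in place of $4w$. The factor $m_\ls$ in Eq.~\eqref{eq:main} arises because $B_\ls$ takes absolute values entry by entry. Estimating $\Tc$ directly in Proposition~\ref{prop:split} removes it as well.

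\begin{corollary}[Two-sided bound without multiplicities]
\label{cor:free}
If $U_-$ and $U_+$ are $2$-designs, then
\[
 |\Var-I_\ls|\le\|H\|_\infty^2\bigl(2\eta+4\|\cM\|_\infty^2\,w\bigr).
\]
\end{corollary}

\paragraph{When the isolated term is large.}
Equation~\eqref{eq:D} below and cyclicity of the trace give
\[
 I_\ls=\tr\{[K,P\Theta]\,[K,PR]\}.
\]
If $m_\ls=1$, both $P\Theta$ and $PR$ are multiples of $P$. Since $[K,P]=QKP+(QKP)^\dagger$, we recover the formula of~\cite{xsg},
\begin{equation}
 I_\ls=\frac{2\,\tr\{P\cM^{\otimes2}\}\,\tr\{P\rho^{\otimes2}\}}{(\dim V_\ls)^2}\,\|QKP\|_2^2 .
 \label{eq:one}
\end{equation}
Thus $|I_\ls|$ is at least inverse-polynomial when $\dim V_\ls$ is polynomial and the two overlaps and the displacement $\|QKP\|_2$ are at least inverse-polynomial in magnitude.

\paragraph{A worked instance: idle qubits.}
Let $\mathrm{SU}(2)$ act on the first of $n$ qubits. Take $H=-\frac i2Z\otimes\bbI$, $\cM=|0\rangle\langle0|\otimes\bbI$ and $\rho=\frac12(\bbI+rZ)\otimes\tau$, where $0\le r\le1$ and $\tau$ is any state of the other qubits. The triplet and the singlet each occur $4^{n-1}$ times in $\cH^{\otimes2}$. With $\ls$ the triplet, $\eta=0$ and $w=(1-r^2)/4$. The idle qubits contribute a factor $\tr\{\tau^{\otimes2}\}=1$ to $I_\ls$, so Eq.~\eqref{eq:one} for one qubit gives $I_\ls=(1-w)/18$. Theorem~\ref{thm:main} yields $\Var\ge(1-19w)/18$ for every $n$. The bound of \cite[Corollary~2.1]{xsg} is smaller by $4^{n-1}w/2$, so it is positive only for exponentially small $w$.

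\section{Discussion}
\label{sec:discussion}

It is observed in~\cite{xsg} that the multiplicities $m_\nu$ in the leakage term can force the weight $w$ to be exponentially small. Corollary~\ref{cor:free} shows that this requirement comes from the method of proof. For bounded $H$ and $\cM$, it is enough that $w$ and $\eta$ be small constant multiples of $|I_\ls|$. In that regime the isolated term determines the variance up to a constant factor, from above as well as from below.

Two limitations of the criterion remain. First, $I_\ls$ must still be evaluated for the circuit at hand. Second, the results here, like those of~\cite{xsg}, are derived for exact designs. If the moment map of a segment is within $\varepsilon$ of $\cT_G$ in the norm induced by the trace norm, then Eq.~\eqref{eq:Dnorm} shows, as in~\cite{xsg}, that replacing it by $\cT_G$ changes $\bbE[(\partial C)^2]$ by at most $4\varepsilon\|H\|_\infty^2\|\cM\|_\infty^2$. This error tends to zero with the depth (Supplementary Section~\ref{sec:express}), but we do not bound the required depth in terms of $n$.

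\section{Methods}
\label{sec:methods}

\subsection{Exact variance}
\label{sec:proof-split}

\begin{proof}[Proof of Proposition~\ref{prop:split}]
The operator $\bbE[\sigma]$ commutes with $\Pi(G)$, and hence with $H$. As $N$ and $\sigma$ are independent, Eq.~\eqref{eq:grad} gives $\bbE[\partial C]=0$. Next, $[H,\sigma]^{\otimes2}=\cD(\sigma^{\otimes2})$, so
\begin{equation}
 \bbE[(\partial C)^2]=\tr\bigl\{\bbE[N^{\otimes2}]\;\cD(\bbE[\sigma^{\otimes2}])\bigr\}.
 \label{eq:second}
\end{equation}
For $2$-designs the right-hand side is $\tr\{\Theta\,\cD(R)\}$.

The operator $Y=PR$ is invariant, so it commutes with $H\otimes\bbI+\bbI\otimes H$, the generator of $(e^{tH})^{\otimes2}$. Therefore
\begin{equation}
 \cD(Y)=-[K,[K,Y]]=2KYK-K^2Y-YK^2 .
 \label{eq:D}
\end{equation}
Since $P$ commutes with $\Theta$ and $R$, the product of $Q\Theta$ and $Y$ vanishes in either order. The last two terms of Eq.~\eqref{eq:D} thus have zero trace against $Q\Theta$, and
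\begin{equation}
 \tr\{\Theta\,\cD(PR)\}=\tr\{P\Theta\,\cD(PR)\}+2\tr\{Q\Theta\,K\,PR\,K\}.
 \label{eq:cancel}
\end{equation}
Adding $\tr\{\Theta\,\cD(QR)\}$ to both sides proves Eq.~\eqref{eq:split}.
\end{proof}

\subsection{The two error terms}

\begin{proof}[Proof of Corollary~\ref{cor:free}]
Expanding the two commutators gives, for every $Y$ and $1\le p\le\infty$,
\begin{equation}
 \|\cD(Y)\|_p\le4\|H\|_\infty^2\|Y\|_p .
 \label{eq:Dnorm}
\end{equation}
The operators $QR=\cT_G(Q\rho^{\otimes2}Q)$ and $PR=\cT_G(P\rho^{\otimes2}P)$ are positive semidefinite, so their trace norms are their traces, $w$ and $1-w$. A twirl does not increase the operator norm, so $\|\Theta\|_\infty\le\|\cM\|_\infty^2$ and $\|Q\Theta\|_\infty=\|\cT_G(Q\cM^{\otimes2}Q)\|_\infty\le\eta$. By H\"older's inequality,
\begin{equation}
 |\Tc|\le2\|H\|_\infty^2\,\eta,
 \qquad
 |\Tl|\le4\|H\|_\infty^2\|\cM\|_\infty^2\,w .
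 \label{eq:errors}
\end{equation}
The corollary now follows from Eq.~\eqref{eq:split}.
\end{proof}

\subsection{Lower bound under concentration}
\label{sec:proof-thm}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $S=\sqrt{\rho^{\otimes2}}$. Since $\cJ_{cd}=\cJ_{dd}\cJ_{cd}\cJ_{cc}$ and $\|\cJ_{cd}\|_\infty=1$,
\begin{equation}
 |\tr\{\cJ_{cd}^\dagger\rho^{\otimes2}\}|
 =|\tr\{(S\cJ_{cc})\,\cJ_{cd}^\dagger\,(\cJ_{dd}S)\}|\le s_cs_d .
 \label{eq:entry}
\end{equation}
Expanding $PR$ by Eq.~\eqref{eq:schur} therefore gives $|\Tc|\le B_\ls$. As $\Var\ge0$, Eq.~\eqref{eq:split} implies $\Var\ge|I_\ls|-|\Tc|-|\Tl|$. With Eq.~\eqref{eq:errors}, this is the first inequality of Eq.~\eqref{eq:main}.

For the second, $\|\cJ_{cd}\|_1=\dim V_\ls$ and $\sum_cs_c^2=1-w\le1$, so
\[
 B_\ls\le2\|H\|_\infty^2\,\eta\,\Bigl(\sum_cs_c\Bigr)^2\le2m_\ls\|H\|_\infty^2\,\eta .
\]
If both tensor squares are supported on $m_\ls V_\ls$, then $w=\eta=0$. Hence $B_\ls=\Tc=\Tl=0$ and $\Var=I_\ls$. The last assertion is immediate from Eq.~\eqref{eq:main}.
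\end{proof}

\begin{thebibliography}{10}

\bibitem{mcclean}
J.~R. McClean, S.~Boixo, V.~N. Smelyanskiy, R.~Babbush, and H.~Neven.
Barren plateaus in quantum neural network training landscapes.
\emph{Nature Communications} 9, 4812 (2018).

\bibitem{fontana}
E.~Fontana, D.~Herman, S.~Chakrabarti, N.~Kumar, R.~Yalovetzky, J.~Heredge, S.~H. Sureshbabu, and M.~Pistoia.
Characterizing barren plateaus in quantum ans\"atze with the adjoint representation.
\emph{Nature Communications} 15, 7171 (2024). arXiv:2309.07902.

\bibitem{ragone}
M.~Ragone, B.~N. Bakalov, F.~Sauvage, A.~F. Kemper, C.~Ortiz Marrero, M.~Larocca, and M.~Cerezo.
A Lie algebraic theory of barren plateaus for deep parameterized quantum circuits.
\emph{Nature Communications} 15, 7172 (2024). arXiv:2309.09342.

\bibitem{diaz}
N.~L. Diaz, D.~Garc\'ia-Mart\'in, S.~Kazi, M.~Larocca, and M.~Cerezo.
Showcasing a barren plateau theory beyond the dynamical Lie algebra.
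arXiv:2310.11505 (2023).

\bibitem{alcantara}
P.~Alc\^antara, L.~Morais, and R.~Chaves.
A representation-theoretic framework for characterizing barren plateaus.
arXiv:2609.04462 (2026).

\bibitem{leipold}
H.~Leipold.
Dynamic observable subspaces: fast simulation of observable quantum dynamics.
arXiv:2609.09806 (2026).

\bibitem{xsg}
W.~Xie, W.~Szpankowski, and A.~Grama.
Structure makes quantum circuits trainable.
arXiv:2611.18378 (November 2026; revision dated 22 December 2026).
Statements and numbering refer to the original version unless the revision is named.

\bibitem{halperin}
I.~Halperin.
The product of projection operators.
\emph{Acta Sci. Math. (Szeged)} 23, 96--99 (1962).

\bibitem{amemiya}
I.~Amemiya and T.~Ando.
Convergence of random products of contractions in Hilbert space.
\emph{Acta Sci. Math. (Szeged)} 26, 239--244 (1965).

\bibitem{mao}
R.~Mao, G.~Tian, and X.~Sun.
Towards determining the presence of barren plateaus in some chemically inspired variational quantum algorithms.
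arXiv:2312.08105 (2023).

\end{thebibliography}

\clearpage
\appendix
\renewcommand{\thesection}{S\arabic{section}}
\numberwithin{equation}{section}

\begin{center}{\Large\bfseries Supplementary Materials}\end{center}

\section{Upper and Lower Bounds on the Variance}

Theorem~S1.1 of~\cite{xsg} lists the concentration criterion together with general bounds for three cases, according to which segments are $2$-designs. Our proof of the criterion does not use these bounds. We derive them here so that the whole of that statement is covered.

In this section, $\Theta=\bbE[N^{\otimes2}]$ and $R=\bbE[\sigma^{\otimes2}]$. For a segment that is a $2$-design, this agrees with the earlier definition. In general, because the angles are independent and symmetric, these operators are obtained from $\cM^{\otimes2}$ and $\rho^{\otimes2}$ by applying the one-gate averages of Eq.~\eqref{eq:gate} along the segment, which is how they are written in~\cite{xsg}. Put $F(X,Y)=\tr\{X\cD(Y)\}$. For $\alpha=(\lambda,a,b)$, put
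\[
 \cJ_\alpha=\cJ_{\lambda,ab},\quad d_\alpha=\dim V_\lambda,\quad
 x_\alpha=\frac{\tr\{\cJ_\alpha^\dagger\cM^{\otimes2}\}}{d_\alpha},\quad
 y_\alpha=\frac{\tr\{\cJ_\alpha^\dagger\rho^{\otimes2}\}}{d_\alpha},\quad
 z_\alpha=\frac{\|\cJ_{\lambda,aa}S\|_2\|\cJ_{\lambda,bb}S\|_2}{d_\alpha},
\]
where $S=\sqrt{\rho^{\otimes2}}$. By Eq.~\eqref{eq:entry}, $|y_\alpha|\le z_\alpha$.

The lower bounds are stated in terms of Clebsch--Gordan blocks. Write $\cH$ as an orthogonal sum of irreducible subspaces $\cH_i$, and choose every copy of every $V_\lambda$ inside one block $\cH_i\otimes\cH_{i'}$. Let $W_{\lambda,a}$ project onto the block containing copy $a$ of $V_\lambda$, and define the restriction $X|_\alpha=W_{\lambda,a}XW_{\lambda,b}$.

\begin{theorem}[{\cite[Theorem~S1.1]{xsg}}]
\leavevmode
\begin{enumerate}
\item If $U_-$ is a $2$-design, then $\Var\le4\|H\|_\infty^2\|R\|_2\sum_\alpha|x_\alpha|\sqrt{d_\alpha}$ and
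\[
 \Var\ge\Bigl|\sum_{\alpha:\,a=b}x_\alpha F(\cJ_\alpha,R)\Bigr|
 -\bbE\Bigl|\sum_{\alpha:\,a\ne b}x_\alpha
 F\bigl(\cJ_\alpha,\,U_+^{\otimes2}(\rho^{\otimes2}|_\alpha)(U_+^\dagger)^{\otimes2}\bigr)\Bigr| .
\]
\item If $U_+$ is a $2$-design, then $\Var\le4\|H\|_\infty^2\|\Theta\|_2\sum_\alpha|y_\alpha|\sqrt{d_\alpha}$ and
\[
 \Var\ge\Bigl|\sum_{\alpha:\,a=b}y_\alpha F(\Theta,\cJ_\alpha)\Bigr|
 -\sum_{\alpha:\,a\ne b}z_\alpha\,
 \bbE\Bigl|F\bigl((U_-^\dagger)^{\otimes2}(\cM^{\otimes2}|_\alpha)U_-^{\otimes2},\,\cJ_\alpha\bigr)\Bigr| .
\]
\item If both are $2$-designs, then
\begin{align*}
 \Var&=\sum_{\alpha,\gamma}x_\alpha y_\gamma F(\cJ_\alpha,\cJ_\gamma)
 \le4\|H\|_\infty^2\Bigl(\sum_\alpha|x_\alpha|\sqrt{d_\alpha}\Bigr)\Bigl(\sum_\gamma|y_\gamma|\sqrt{d_\gamma}\Bigr),\\
 \Var&\ge\Bigl|\sum_\nu I_\nu\Bigr|-2\sum_\gamma z_\gamma\,\bigl|\tr\{Z_\gamma K\cJ_\gamma K\}\bigr|,
\end{align*}
where, for $\gamma=(\nu,c,d)$,
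\[
 Z_\gamma=\sum_{\alpha:\,\lambda\ne\nu}\frac{\tr\{\cJ_\alpha^\dagger(\cM^{\otimes2}|_\gamma)\}}{d_\alpha}\,\cJ_\alpha|_\gamma .
\]
\end{enumerate}
\end{theorem}

\begin{proof}
In each case one of $\bbE[N]$ and $\bbE[\sigma]$ commutes with $H$, so the mean of Eq.~\eqref{eq:grad} is zero. Equation~\eqref{eq:second} uses only independence and gives $\Var=F(\Theta,R)$. By Eq.~\eqref{eq:schur}, $\Theta=\sum_\alpha x_\alpha\cJ_\alpha$ if $U_-$ is a $2$-design, and $R=\sum_\alpha y_\alpha\cJ_\alpha$ if $U_+$ is. This proves the exact formula.

\emph{Upper bounds.} Equation~\eqref{eq:Dnorm} gives $\Var\le4\|H\|_\infty^2\|\Theta\|_2\|R\|_2$, a form that also appears in the revision of~\cite{xsg}. All three bounds follow from the triangle inequality and $\|\cJ_\alpha\|_2=\sqrt{d_\alpha}$.

\emph{Lower bounds.} The block projectors commute with $H\otimes\bbI$, $\bbI\otimes H$ and $U_\pm^{\otimes2}$, and $\cJ_\alpha=W_{\lambda,b}\cJ_\alpha W_{\lambda,a}$. Hence, for every $X$,
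\begin{equation}
 F(\cJ_\alpha,X|_\alpha)=F(\cJ_\alpha,X),\quad
 F(X|_\alpha,\cJ_\alpha)=F(X,\cJ_\alpha),\quad
 \tr\{(X|_\alpha)K\cJ_\alpha K\}=\tr\{XK\cJ_\alpha K\}.
 \label{eq:restrict}
\end{equation}
The restrictions in Cases~1 and~2 can therefore be erased. These two bounds then follow by splitting the expansion of $F(\Theta,R)$ into the terms $a=b$ and $a\ne b$, and using the triangle inequality and $|y_\alpha|\le z_\alpha$.

In Case~3, sum Eq.~\eqref{eq:cancel} over all labels. With $Q_\nu=\bbI-P_\nu$, this gives
\[
 \Var=\sum_\nu I_\nu+2\sum_{\gamma=(\nu,c,d)}y_\gamma\tr\{Q_\nu\Theta\,K\cJ_\gamma K\}.
\]
Each copy lies in a single block, so $\cJ_\alpha|_\gamma$ is either $0$ or $\cJ_\alpha$. In the second case its coefficient in $Z_\gamma$ is $\tr\{(\cJ_\alpha|_\gamma)^\dagger\cM^{\otimes2}\}/d_\alpha=x_\alpha$. Thus $Z_\gamma=(Q_\nu\Theta)|_\gamma$. The bound follows from Eq.~\eqref{eq:restrict}, the triangle inequality and $|y_\gamma|\le z_\gamma$.
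\end{proof}

\section{Expressibility}
\label{sec:express}

The design hypothesis is justified in \cite[Theorem~4.1]{xsg} by the convergence of deep circuits. We include a proof by the classical argument for products of contractions~\cite{halperin,amemiya}. Alternating projections were applied to circuit moments in~\cite{mao}, and \cite[Section~S2.3]{xsg} uses the same equality case for eigenvectors. Fix $t\ge1$, let $\cT$ be the Haar twirl on $\cH^{\otimes t}$, and let
\begin{equation}
 \Phi_q(X)=\frac1{2\pi}\int_{-\pi}^{\pi}(e^{\theta H_q})^{\otimes t}X\,(e^{-\theta H_q})^{\otimes t}\,d\theta .
 \label{eq:gate}
\end{equation}
The moment map of one layer is $\Phi=\Phi_1\circ\dots\circ\Phi_k$, and that of $L$ layers is $\Phi^L$.

\begin{proposition}
There is a constant $c<1$, depending on $t$ and the generators, such that $\|\Phi^L(X)-\cT(X)\|_2\le c^L\|X\|_2$ for all $X$ and all $L\ge1$.
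\end{proposition}

\begin{proof}
The integrand in Eq.~\eqref{eq:gate} is continuous, has constant norm $\|X\|_2$, and equals $X$ at $\theta=0$. By strict convexity, $\|\Phi_q(X)\|_2<\|X\|_2$ unless the integrand is identically $X$.

Suppose that $\|\Phi(X)\|_2=\|X\|_2$. Applying this observation for $q=k,\dots,1$ in turn shows that $X$ commutes with every $(e^{\theta H_q})^{\otimes t}$. The stabilizer of $X$ in the connected group $\Pi(G)$ is then a closed subgroup whose Lie algebra contains every $H_q$. It is therefore the whole group, and $\cT(X)=X$.

By invariance of the Haar measure, $\Phi\cT=\cT\Phi=\cT$. So $\Phi$ preserves $\ker\cT$, and it strictly shortens every nonzero element of this subspace. The unit sphere of $\ker\cT$ is compact, so the norm of $\Phi$ on it is some $c<1$. Finally, $\Phi^L(X)-\cT(X)=\Phi^L(X-\cT(X))$, and $X-\cT(X)$ lies in $\ker\cT$ and has norm at most $\|X\|_2$.
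\end{proof}

\end{document}
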